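# Additive Spatial Addressing: Routing $k$ Offsets on a $d$-Dimensional Torus in Width $\tilde\Theta(k+d)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial induction head begins by locating the $k$ neighbors of a cell on a $d$-dimensional torus. For a translation-invariant attention score, the positional width this takes is the number of Fourier frequencies in the score. The best known bound, $O(kd\log k)$, charges every neighbor for every axis. We ask whether these two costs really multiply, and show that up to logarithms they add. On every torus, every set of $k$ offsets is the exact set of maximizers of a score with $2d+O(k\log^2k)$ frequencies, and $\Omega(k+d)$ frequencies are necessary in the worst case. A variant has $O(k\log^2k+\log n)$ frequencies on a grid of $n$ cells and a nearly optimal margin. The saving depends on fitting the frequencies to the neighborhood: with comparable weights, a table fixed in advance needs width $\tilde\Omega(kd)$. The construction samples a *graded barrier*, whose level sets we control by a telescoping entropy inequality. As a special case, every Boolean function of $d$ bits with $k$ satisfying assignments is a majority of $O(d+k\log^2k)$ parities.

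## 1 Introduction

The *spatial induction head* of Kazemian et al. (2026) explains how a two-layer transformer can learn a cellular automaton in context. Its first layer gathers the neighbors of a cell, and its second layer looks for earlier occurrences of the same configuration. The gather rests on an addressing lemma: any $k$ offsets on a $d$-dimensional torus can be scored above all others using $O(kd\log k)$ positional coordinates, whatever the side lengths.

Each of the factors $k$ and $d$ is needed on its own, and their product looks natural. A neighborhood is described by $kd$ coordinates. The corresponding product $k\log n$ also appears in the bounded-precision theory of sparse attention over $n$ positions (Sanford et al., 2023; Bangachev et al., 2026).

That theory, however, concerns one table which must serve every $k$-subset. A spatial induction head serves only the translates of one subset, and its table is learned for that subset. This suggests a question: when the frequencies may depend on the neighborhood, must each neighbor still pay for each axis?

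We show that it need not. Throughout, $\log k$ inside an asymptotic bound means $\log(2k)$.

**Contributions.** We determine the worst-case addressing width up to a factor $O(\log^2k)$.

- **Additive Addressing:** Every $k$-offset neighborhood on every torus is addressed with $2d+O(k\log^2k)$ frequencies. Alternatively, $O(k\log^2k+\log n)$ frequencies give margin $\Omega(1/\sqrt{k\log k})$ between unit vectors (Theorem 3).
- **Sharp Regimes:** The logarithms can be removed in every fixed dimension and on large prime tori (Proposition 4).
- **Optimality & Separation:** Width $\Omega(k+d)$ is necessary. Tables chosen before the neighborhood can be nearly quadratically wider (Theorem 5).
- **Consequences:** We obtain narrow heads for arbitrary positive stencils, small majority-of-parities circuits, and short Fourier certificates for sparse signals (Section 5).

## 2 Related work

**Spatial addressing.** The closest result is Theorem E.4 of Kazemian et al. (2026). It encloses the neighborhood in a box of at most $k^d$ cells and approximates its indicator there by random frequencies. Their Lemma E.3 gives $2kd$ frequencies when the neighborhood is itself a box. We keep their plan of enclosing and then sampling, but change both the enclosure and the function sampled.

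**Sparse attention and retrieval.** Sanford et al. (2023) select arbitrary $k$-subsets of $n$ positions in width $O(k\log n)$. With unbounded precision they reach $O(k)$ through cyclic polytopes, but those scores are not translation invariant on a general torus. Weller et al. (2025) prove a packing lower bound. Bangachev et al. (2026) show that serving all $k$-subsets at the optimal margin $\Theta(1/\sqrt k)$ takes width $\Theta(k\log(n/k))$. For translation-invariant patterns, we replace this product by a sum and give up a factor $O(\sqrt{\log k})$ in margin.

**Sparse Fourier representations.** The sampling argument of Bruck and Smolensky (1992) sign-represents a function of $d$ bits with $k$ satisfying assignments by $O(kd)$ parities. Oztop and Asada (2020) give $k+2^{d-1}$. We know of no earlier bound close to $k+d$. Diederichs et al. (2021) recover $k$ point masses from $O_d(k\log^{d-1}k)$ predetermined frequencies. Proposition 4(i) borrows their device of sorting fibers by size.

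**Tools.** Our plateau functions are layered versions of de la Vallée Poussin kernels (Rudin, 1962, §2.6). They use negative binomial noise, whose divisibility is familiar from distributed differential privacy. We bound their level sets with the entropy inequality of Kaimanovich and Vershik (1983). Sparsification uses Maurey's empirical method, followed by the golfing scheme of Gross (2011). The lower bounds use standard counting and the argument of Chow (1961). The main new ingredient is the graded barrier, together with the telescoping estimate that keeps its norm small.

## 3 The addressing problem

Fix a torus $\mathcal G=\mathbb Z_{W_1}\times\dots\times\mathbb Z_{W_d}$ with all $W_j\ge2$, and put $W_*=\operatorname{lcm}(W_1,\dots,W_d)$. Let $\emptyset\ne\mathcal N\subsetneq\mathcal G$ be a set of $k$ offsets.

Every $g:\mathcal G\to\mathbb R$ has an expansion $g=\sum_\chi\hat g(\chi)\chi$ in characters. Its *frequencies* are the nontrivial $\chi$ with $\hat g(\chi)\neq0$. Its *Fourier norm* is $\|g\|_A=\sum_\chi|\hat g(\chi)|$.

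**Definition 1 (Addressing dimension).** The function $g$ *isolates* $\mathcal N$ with margin $\gamma>0$ if $g(u)\ge g(x)+\gamma$ for all $u\in\mathcal N$ and $x\notin\mathcal N$. We write $d_S(\mathcal N)$ for the least number of frequencies of a function isolating $\mathcal N$.

By Lemma E.1 of Kazemian et al. (2026), the number of frequencies of $g$ is the least width of a table $(p_z)$ for which $g(z'-z)$ equals a bilinear score $p_z^\top Qp_{z'}$ plus a constant. Explicitly, take as query and key
$$\Bigl(|\hat g(\chi)|^{1/2}\chi(z)\Bigr)_\chi,\qquad \Bigl(\hat g(\chi)\,|\hat g(\chi)|^{-1/2}\chi(z')\Bigr)_\chi ,$$
in the real space of conjugate-symmetric vectors indexed by the frequencies. Both have the same squared length, which is at most $\|g\|_A$. Margin $1$ therefore becomes margin at least $1/\|g\|_A$ between unit vectors.

Our main construction gives more than isolation: all the desired offsets tie exactly.

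**Definition 2 (Barrier).** A *barrier* for $\mathcal N$ is a function $q:\mathcal G\to\mathbb R$ with $q=0$ on $\mathcal N$ and $q\ge1$ elsewhere. Then $-q$ isolates $\mathcal N$ with margin $1$.

*Example.* For one offset $u$, a multiple of $\sum_j\bigl(1-\cos(2\pi(x_j-u_j)/W_j)\bigr)$ is a barrier with at most $2d$ frequencies. On a cycle $\mathbb Z_W$, a multiple of $\prod_{u\in\mathcal N}\bigl(1-\cos(2\pi(x-u)/W)\bigr)$ is a barrier with at most $2k$. Our question is how these two counts combine.

## 4 Additive Addressing: Construction and Optimality

### 4.1 The main construction

**Theorem 3 (Additive addressing).** *Every set of $k$ offsets on every $d$-dimensional torus has:*

*(i) a barrier $q$ with at most $2d+O(k\log^2k)$ frequencies and $\|q\|_A=O\bigl(dW_*^2\sqrt{k\log k}\bigr)$;*

*(ii) a barrier $q$ with $O(k\log^2k+\log|\mathcal G|)$ frequencies and $\|q\|_A=O\bigl(\sqrt{k\log k}\bigr)$.*

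*All implied constants are absolute.*

**Proof sketch.** Sample $s$ frequencies from a function of Fourier norm $\sqrt k$. The largest error among $e^b$ cells is then about $\sqrt{kb/s}$. The indicator of $\mathcal N$ has the same gap at every cell, so the worst cell forces $s\approx kb$. This is the origin of the product.

We instead sample a barrier whose height is roughly $\sqrt b$ outside a set of $e^b$ cells, for all scales $b$ at once. Large errors then occur only where the barrier is high enough to absorb them.

To build it, we perturb a cell by a random sum of neighborhood offsets, at dyadic noise rates $r$. Each rate gives a function which equals $1$ on $\mathcal N$ and has squared Fourier norm $O(1/r)$. It can be close to $1$ on many other cells only if much entropy is lost when two copies of the noise are added. Weighted by $1/r$, these losses telescope to $O(k\log k)$ (Appendices B and C).

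Sampling gives (ii). For (i), lattice reduction first confines the problem to $k^{O(k)}$ cells, at a cost of $2d+2k$ frequencies (Appendices D–F).

### 4.2 Two regimes without logarithms

**Proposition 4.**

*(i) Every $\mathcal N$ has a barrier with at most $2kd$ frequencies.*

*(ii) If $\mathcal G=\mathbb Z_p^d$ with $p>(7k^2)^k$ prime, then $d_S(\mathcal N)\le4k+2d$.*

Part (i) is the useful bound in two or three dimensions, since the constants of Theorem 3 are large. The proofs are in Appendix F.

### 4.3 Lower bounds

**Theorem 5 (Optimality and separation).** *Let $\mathcal G=\mathbb Z_W^d$, $n=W^d$ and $1\le k\le n/2$.*

*(i) Some $k$-set has $d_S(\mathcal N)\ge(k+d)/65$.*

*(ii) Let $\phi:\mathcal G\to[-1,1]^s$ be one table such that every $k$-set is isolated with margin $1$ by $\langle w,\phi(\cdot)\rangle$ for some $w$ with $\|w\|_1\le R$. Then*
$$s\ \ge\ \frac{k\log(n/k)}{\log(2kR+1)}.$$
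*If $\phi$ has entries $\pm1$, then $s\ge k\log(n/k)/\log(k+1)$ with no restriction on $w$.*

The proof is in Appendix G. Part (i) shows that the worst case is $\Theta(k)$ in fixed dimension, $\Theta(k+d)$ on large prime tori, and within a factor $O(\log^2k)$ of $k+d$ in general.

For the separation, write the barrier of Theorem 3(i) in sines and cosines. Its coefficients have $\ell_1$ norm polynomial in $k,d,W$. At such an $R$, and for $k\le\sqrt n$, a table fixed in advance needs width $\Omega\bigl(kd\log W/\log(kdW)\bigr)$. At $k=W=d$, this is $\Omega(d^2)$, against $O(d\log^2d)$ for a fitted table.

*Remark.* The norm in Theorem 3(ii) is optimal up to $O(\sqrt{\log k})$. Let $\mathcal N\subset\mathbb Z_2^{2m}$ be the set where $\sigma(y,z)=(-1)^{y\cdot z}$ equals $-1$. Every Fourier coefficient of $\sigma$ has modulus $2^{-m}$. If $g$ isolates $\mathcal N$ with margin $1$, then $\sigma\cdot(\theta-g)\ge\frac12$ for some constant $|\theta|\le\|g\|_A$. Averaging gives $\|g\|_A\ge2^m/4\ge\sqrt k/4$.

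## 5 Consequences

The characters span all functions on $\mathcal N$, so some $k$ of them form a basis of that space. We call these an *interpolating set*.

**Corollary 6 (One head, any stencil).** *Let $\alpha$ be a positive probability vector on $\mathcal N$, let $T\ge2$ be a horizon, and let $\varepsilon>0$. There is one causal head over the cell tokens, of positional width $2d+O(k\log^2k)$, with the following property. From every $(t,z)$ with $1\le t<T$, it places mass at least $1-\varepsilon$ on the cells $(t-1,z+u)$, $u\in\mathcal N$, in exactly the proportions $\alpha_u$.*

*Proof.* Taking the real part of an interpolant gives $h$ with at most $2k$ frequencies and $h(u)=\log\alpha_u$ on $\mathcal N$. With $q$ from Theorem 3(i), score the key $(t',z')$ by
$$h(z'-z)-\lambda_1q(z'-z)+\lambda_2\cos\bigl(2\pi(t-t'-1)/T\bigr).$$
The last term takes two coordinates, as in Kazemian et al. (2026). Choose $\lambda_1$ and then $\lambda_2$ large. ∎

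**Corollary 7 (Majority of parities).** *A Boolean function of $d$ bits with $k\ge1$ satisfying assignments is an unweighted majority of $O(d+k\log^2k)$ parities, with negations, repetitions and constants allowed.*

The proof is in Appendix F. Theorem 5(i) shows that the size is optimal up to $O(\log^2k)$ when $k\le2^{d-1}$.

**Corollary 8 (Fourier certificates).** *For every $k$-set $\mathcal N$ there are $2d+O(k\log^2k)$ Fourier coefficients which determine each nonnegative signal supported on $\mathcal N$, among all nonnegative signals on $\mathcal G$.*

*Proof.* Take the trivial character, the frequencies of the barrier $q$, and an interpolating set together with its conjugates. Suppose $\mu$ is supported on $\mathcal N$ and $\mu'\ge0$ shares these coefficients. Then $\sum_xq(x)\mu'(x)=\sum_xq(x)\mu(x)=0$, so $\mu'$ is supported on $\mathcal N$. The interpolating set now forces $\mu'=\mu$. ∎

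## 6 Conclusion

We studied how neighborhood size and spatial dimension combine in the positional width of a spatial induction head. Up to logarithmic factors, they add when the table is fitted to the neighborhood, and they multiply when a table with polynomially bounded weights must serve every neighborhood.

Two limitations remain. We do not know whether the factor $\log^2k$ can be removed on all tori. Our results also concern representation only: we give no algorithm which finds the frequencies of Theorem 3 in time polynomial in $k$ and $\log|\mathcal G|$, and we do not claim that training finds them.

## References

- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- J. Bruck, R. Smolensky. Polynomial threshold functions, $AC^0$ functions, and spectral norms. *SIAM J. Comput.* 21, 1992.
- C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.
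- B. Diederichs, M. N. Kolountzakis, E. Papageorgiou. How many Fourier coefficients are needed? arXiv:2107.10348, 2021.
- D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* 57, 2011.
- V. A. Kaimanovich, A. M. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.* 11, 1983.
- K. Kazemian, M. Xu, J. Thickstun, S. Dean. Spatial induction heads: in-context learning of multidimensional cellular automata. arXiv:2610.09124, 2026.
- J. C. Lagarias, H. W. Lenstra, C. P. Schnorr. Korkin–Zolotarev bases and successive minima of a lattice and its reciprocal lattice. *Combinatorica* 10, 1990.
- E. Oztop, M. Asada. On the weight and density bounds of polynomial threshold functions. arXiv:2007.02509, 2020.
- W. Rudin. *Fourier Analysis on Groups*. Interscience, 1962.
- C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. arXiv:2306.02896, 2023.
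- O. Weller, M. Boratko, I. Naim, J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

## A Roadmap and conventions

Part I builds a barrier of small Fourier norm, without regard to its number of frequencies. Part II supplies the two tools which make it sparse. Part III assembles the upper bounds and proves the lower bounds.

Logarithms and entropies are natural. We fix
$$J=\lceil\log_2k\rceil,\qquad\beta=\log(24k),$$
so that $k\le2^J\le2k-1$ and $J+1\le k$.

Write $\|g\|_2^2=\sum_xg(x)^2$. Parseval's identity and Cauchy–Schwarz give
$$\|g\|_\infty\le\|g\|_A\le\|g\|_2,\qquad \Bigl\|\sum_ya(y)\,b(\cdot+y)\Bigr\|_A\le\|a\|_2\|b\|_2. \tag{1}$$

An *atom* is a function $\operatorname{Re}(\zeta\chi)$, where $\chi$ is a character and $|\zeta|=1$. It has at most two frequencies and Fourier norm at most $1$. Every real $g$ is $\|g\|_A$ times a convex combination of atoms, namely those with $\zeta=\hat g(\chi)/|\hat g(\chi)|$.

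---

**PART I — THE GRADED BARRIER**

---

## B Plateaus and their level sets

For $r>0$, let $\nu_r$ be the law on $\{0,1,2,\dots\}$ with generating function $(2-z)^{-r}$. It has mean $r$, and
$$\nu_r*\nu_r=\nu_{2r},\qquad \frac{\nu_r(m+1)}{\nu_r(m)}=\frac{m+r}{2(m+1)}\ge\frac r2\quad\text{for }r\le1. \tag{2}$$
Let $Y_r=\sum_{u\in\mathcal N}m_uu\in\mathcal G$, where the $m_u$ are independent with law $\nu_r$. Write $\psi_r$ for the law of $Y_r$. For $0<r\le1$, define the *plateau* and its level set by
$$f_r(x)=\sum_{y\in\mathcal G}\min\Bigl\{\psi_r(y),\ \tfrac2r\,\psi_r(x+y)\Bigr\},\qquad X_r=\{x:f_r(x)\ge\tfrac34\}.$$

**Lemma B.1 (Plateaus).** *We have $0\le f_r\le1$ everywhere, $f_r=1$ on $\mathcal N$, and $\|f_r\|_A\le\sqrt{2/r}$.*

*Proof.* Write $\psi=\psi_r$ and $K=2/r$. The range is clear, since $\psi$ sums to $1$.

Fix $u\in\mathcal N$. Increasing $m_u$ by one maps the coefficient vectors representing $y$ injectively to those representing $y+u$. By (2), it divides their probability by at most $K$. Hence $K\psi(y+u)\ge\psi(y)$ for all $y$, and $f_r(u)=1$.

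For the norm, put $A_t=\{\psi>t\}$ and $B_t=\{K\psi>t\}$. Then
$$f_r(x)=\int_0^\infty\sum_y1_{A_t}(y)\,1_{B_t}(x+y)\,dt.$$
By (1) and Cauchy–Schwarz,
$$\|f_r\|_A\le\int_0^\infty\sqrt{|A_t||B_t|}\,dt\le\Bigl(\int_0^\infty|A_t|\,dt\int_0^\infty|B_t|\,dt\Bigr)^{1/2}=\sqrt K.\qquad∎$$

**Lemma B.2 (A wide plateau forces an entropy loss).** *For $0<r\le1$,*
$$\log|X_r|\le2\bigl(2H(Y_r)-H(Y_{2r})\bigr)+4\log(2/r)+2.$$

*Proof.* Keep $\psi$ and $K$ as above, and write $X=X_r$. Let $U$ be uniform on $X$ and let $Y,Y'$ have law $\psi$, all independent. Put $Z=U+Y$.

*Stage 1: $Z$ reveals little about $U$.* Given $U=x$ and $Y=y$, let an event $\mathcal E$ occur with probability $\min\{1,K\psi(x+y)/\psi(y)\}$. Its probability is $\theta=\mathbb Ef_r(U)\ge\frac34$. Define
$$p(x,z)=\Pr(\mathcal E,\,U=x,\,Z=z)\le\frac{K\psi(z)}{|X|},\qquad p(z)=\sum_xp(x,z).$$
Condition on whether $\mathcal E$ occurs, and discard the nonnegative contribution of its complement:
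$$H(U\mid Z)\ \ge\ \sum_{x,z}p(x,z)\log\frac{p(z)}{p(x,z)}\ \ge\ \sum_zp(z)\log\frac{p(z)|X|}{K\psi(z)}\ \ge\ \theta\log\frac{\theta|X|}{K}.$$
The last step is the log-sum inequality. Since $\theta\log\theta\ge-\frac12$, the right side is at least $\frac34\log|X|-\log K-\frac12$. Therefore
$$H(Z)-H(Y)=I(U;Z)\le\tfrac14\log|X|+\log K+\tfrac12. \tag{3}$$

*Stage 2: a second copy of the noise.* Data processing gives $I(Y;U+Y+Y')\le I(Y;U+Y)$. This is the Kaimanovich–Vershik inequality
$$H(U+Y+Y')+H(U)\le H(U+Y)+H(U+Y')=2H(Z).$$
By (2), $Y+Y'$ has the law of $Y_{2r}$, so $H(U+Y+Y')\ge H(Y_{2r})$. Substituting (3),
$$H(Y_{2r})+\log|X|\le2H(Y_r)+\tfrac12\log|X|+2\log K+1.$$
Rearranging proves the lemma. ∎

**Lemma B.3 (The losses telescope).** $\displaystyle\sum_{j=0}^J2^j\log|X_{2^{-j}}|=O(k\log k)$.

*Proof.* Put $a_j=2^{j+1}H(Y_{2^{-j}})\ge0$ for $j\ge-1$. Lemma B.2 reads
$$2^j\log|X_{2^{-j}}|\le2(a_j-a_{j-1})+2^j\bigl(4(j+1)\log2+2\bigr).$$
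The sum is therefore at most $2a_J+O(k\log k)$.

Among laws on the nonnegative integers with a given mean, the geometric law has the largest entropy. Hence
$$H(Y_r)\le kH(\nu_r)\le k\bigl(\log(1+r)+r\log(1+1/r)\bigr)\le kr\bigl(1+\log(1+1/r)\bigr).$$
At $r=2^{-J}$ this gives $a_J\le2k(1+\log2k)$. ∎

## C Stacking the plateaus

**Proposition C.1 (Graded barrier).** *There are a barrier $F$ and a number $L$ with*
$$\max\{\|F\|_A,\sqrt k\}\le L=O\bigl(\sqrt{k\log k}\bigr)$$
*such that the following holds for every $B$ with $\mathcal N\subseteq B\subseteq\mathcal G$. If*
$$s_0=\beta L^2+576(\beta+\log|B|),\qquad\tau(x)=\frac{\sqrt{s_0}}{L}\max\{F(x),1\},$$
*then $\tau\ge1$ and $\sum_{x\in B}e^{-\tau(x)^2}\le\frac18$.*

*Proof.* *Stage 1: the function.* For $0\le j\le J$, let $g_j=f_{2^{-j}}$ and $S_j=X_{2^{-j}}$. Let $g_{J+1}=1_{\mathcal N}$ and $S_{J+1}=\mathcal N$. For every $j$, the function $g_j$ takes values in $[0,1]$, equals $1$ on $\mathcal N$, and is below $\frac34$ outside $S_j$. Define
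$$w_j=\sqrt{1+\frac{\log|S_{j-1}|}{\beta}}\quad(1\le j\le J+1),\qquad w_0=\sum_{j=1}^{J+1}2^{j/2}w_j,$$
$$F=4\sum_{j=0}^{J+1}w_j(1-g_j),\qquad L=24w_0.$$
Then $F=0$ on $\mathcal N$. The *level* of a cell $x\notin\mathcal N$ is the least $j$ with $x\notin S_j$. At level $j$ we have $F(x)\ge w_j\ge1$, so $F$ is a barrier. The sets $S_j$ need not be nested.

*Stage 2: the norm.* Lemma B.1 and (1) give $\|1-g_j\|_A\le1+2^{(j+1)/2}\le3\cdot2^{j/2}$ for all $j$. Hence $\|F\|_A\le12(w_0+w_0)=L$. Also $w_0\ge2^{(J+1)/2}\ge\sqrt k$. By Cauchy–Schwarz and Lemma B.3,
$$w_0^2\le(J+1)\sum_{j=1}^{J+1}2^j\Bigl(1+\frac{\log|S_{j-1}|}\beta\Bigr)=(J+1)\cdot O(k).$$

*Stage 3: the sum.* Since $s_0/L^2\ge\beta>1$, we have $\tau\ge1$. The cells of $B$ fall into three kinds.

(a) The cells of $\mathcal N$ contribute at most $ke^{-\beta}$.

(b) The cells of a level $j\ge1$ lie in $S_{j-1}$, so they contribute at most $|S_{j-1}|e^{-\beta w_j^2}=e^{-\beta}$.

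(c) The cells of level $0$ have $F\ge L/24$, so they contribute at most $|B|e^{-s_0/576}\le e^{-\beta}$.

The total is at most $(k+J+2)e^{-\beta}\le3k/(24k)=\frac18$. ∎

---

**PART II — SPARSIFICATION PRIMITIVES**

---

## D Sampling with a variable tolerance

**Lemma D.1 (Sampling).** *Let $\mathcal N\subseteq B\subseteq\mathcal G$, and let $\tau:B\to[1,\infty)$ satisfy $\sum_{x\in B}e^{-\tau(x)^2}\le\frac18$. Let $f:\mathcal G\to\mathbb R$, let $s\ge1$ be an integer, and put $\eta=\sqrt{2/s}\,\|f\|_A$.*

*(i) Some $f'$, equal to $\|f\|_A$ times an average of $s$ atoms, satisfies*
$$|f'-f|\le\eta\tau\ \text{ on }B,\qquad\|(f'-f)1_{\mathcal N}\|_2\le\sqrt k\,\eta.$$

*(ii) If $s\ge8k$, some real $f''$ with $O(s+k\log k)$ frequencies satisfies*
$$f''=f\ \text{ on }\mathcal N,\qquad|f''-f|\le3\eta\tau\ \text{ on }B,\qquad\|f''\|_A\le2\|f\|_A.$$

*Proof.* The case $f=0$ is trivial.

*Part (i).* Draw $s$ atoms independently from the convex combination representing $f/\|f\|_A$. By Hoeffding's inequality, the first bound fails at $x$ with probability at most $2e^{-\tau(x)^2}$. It therefore fails somewhere on $B$ with probability at most $\frac14$.

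Next, $\mathbb E\|(f'-f)1_{\mathcal N}\|_2^2\le k\|f\|_A^2/s=k\eta^2/2$. By Markov's inequality, the second bound fails with probability at most $\frac12$. Some draw satisfies both.

*Part (ii).* Start from the residual $e_0=(f-f')1_{\mathcal N}$. Given $e_t$, apply part (i) to it with $8k$ atoms. Call the result $e_t'$, and set $e_{t+1}=(e_t-e_t')1_{\mathcal N}$. By part (i) and (1),
$$\|e_{t+1}\|_2\le\tfrac12\|e_t\|_A\le\tfrac12\|e_t\|_2,\qquad\text{so}\qquad\|e_t\|_A\le2^{-t}\sqrt k\,\eta.$$
On $B\setminus\mathcal N$, where $e_t$ vanishes, part (i) also gives
$$|e_t'|\le\frac{\|e_t\|_A}{2\sqrt k}\,\tau\le2^{-t-1}\eta\tau.$$

After $J$ rounds, $\|e_J\|_A\le\eta$. By Carathéodory's theorem in $\mathbb R^{\mathcal N}$, the residual $e_J$ agrees on $\mathcal N$ with a function $e^*$ equal to $\|e_J\|_A$ times a convex combination of $k+1$ atoms. In particular $|e^*|\le\eta$ everywhere.

Put $f''=f'+\sum_{t<J}e_t'+e^*$. On $\mathcal N$ the sum telescopes to $f$. On $B\setminus\mathcal N$ the error is at most $\eta\tau+\eta\tau+\eta\le3\eta\tau$. The norm is at most $\|f\|_A+2\sqrt k\,\eta\le2\|f\|_A$, and at most $s+8kJ+k+1$ atoms are used. ∎

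## E A window of grid-independent size

Sampling on $B$ costs $O(\log|B|)$ frequencies, so a bound independent of the side lengths needs a small $B$. We obtain one from the following fact.

Every full-rank lattice in $\mathbb R^k$ has a basis with
$$\prod_{i=1}^k|v_i|\le k^k\,|\det(v_1,\dots,v_k)|. \tag{4}$$
Indeed, Lagarias et al. (1990, Theorem 2.3) show that a Korkin–Zolotarev basis satisfies
$$\prod_i|v_i|^2\le\gamma_k^k\Bigl(\prod_{i=1}^k\frac{i+3}4\Bigr)\det(v_1,\dots,v_k)^2,$$
and Hermite's constant satisfies $\gamma_k\le k$.

**Lemma E.1 (Window).** *For every $R\ge1$ there is $P:\mathcal G\to[0,\infty)$ with at most $2d+2k$ frequencies such that*
$$P\le\tfrac12\ \text{ on }\mathcal N,\qquad\bigl|\{x:P(x)\le R\}\bigr|\le\bigl(7k\sqrt{kR}\bigr)^k,\qquad\|P\|_A\le dRW_*^2.$$

*Proof.* We use $8\operatorname{dist}(t,\mathbb Z)^2\le1-\cos2\pi t\le2\pi^2t^2$. Let $\mathcal G_0$ be the subgroup generated by $\mathcal N$.

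*Stage 1: outside $\mathcal G_0$.* The characters trivial on $\mathcal G_0$ form a subgroup of an abelian group with $d$ generators. They are therefore generated by some $\xi_1,\dots,\xi_d$. Put
$$P_1=\frac{RW_*^2}4\sum_{i=1}^d(1-\operatorname{Re}\xi_i).$$
This vanishes on $\mathcal G_0$. Outside $\mathcal G_0$, some $\xi_i(x)$ is a $W_*$-th root of unity other than $1$, so $P_1(x)\ge2R$.

*Stage 2: inside $\mathcal G_0$.* Let $\Lambda\subseteq\mathbb Z^k$ be the kernel of $m\mapsto\sum_um_uu$. It contains $W_*\mathbb Z^k$, so it has full rank and its dual lattice $\Lambda^*$ lies in $W_*^{-1}\mathbb Z^k$. Choose a basis $v_1,\dots,v_k$ of $\Lambda^*$ satisfying (4).

The rule $\chi_j\bigl(\sum_um_uu\bigr)=e^{2\pi i\langle v_j,m\rangle}$ defines a character of $\mathcal G_0$. Extend it to a character of $\mathcal G$, and put
$$P_2=\sum_{j=1}^k\frac{1-\operatorname{Re}\chi_j}{4\pi^2k|v_j|^2},\qquad P=P_1+P_2.$$
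An offset $u\in\mathcal N$ is represented by a unit vector $m$. Each numerator is then at most $2\pi^2|v_j|^2$, so $P(u)\le\frac12$. Since $|v_j|\ge1/W_*$,
$$\|P\|_A\le\tfrac12dRW_*^2+W_*^2/(2\pi^2)\le dRW_*^2.$$

*Stage 3: counting.* Suppose $P(x)\le R$. Then $x\in\mathcal G_0$, and any $m$ representing $x$ satisfies
$$\operatorname{dist}(\langle v_j,m\rangle,\mathbb Z)\le\rho|v_j|\quad\text{for all }j,\qquad\rho=\pi\sqrt{kR/2}.$$
The map $\lambda\mapsto(\langle v_j,\lambda\rangle)_j$ sends $\Lambda$ onto $\mathbb Z^k$. After changing $m$ by an element of $\Lambda$, we may therefore assume $|\langle v_j,m\rangle|\le\rho|v_j|$ for all $j$.

The cubes $m+[0,1)^k$ belonging to distinct $x$ are disjoint. They all lie in
$$\bigl\{y\in\mathbb R^k:|\langle v_j,y\rangle|\le(\rho+\sqrt k)|v_j|\ \text{ for all }j\bigr\}.$$
By (4), this parallelepiped has volume at most $\bigl(2k(\rho+\sqrt k)\bigr)^k\le(7k\sqrt{kR})^k$. ∎

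---

**PART III — UPPER AND LOWER BOUNDS**

---

## F Proofs of the upper bounds

**Proof of Theorem 3.** Take $F$ and $L$ from Proposition C.1; they do not depend on $B$. Once $B$ is chosen, take $s_0$ and $\tau$ from the same proposition, and set
$$s=\lceil288s_0\rceil=O(k\log^2k+\log|B|).$$
Then $s\ge8k$. For any $f$ with $\|f\|_A\le2L$, the quantity $\eta$ of Lemma D.1 satisfies
$$3\eta\tau\le6\sqrt{2s_0/s}\,\max\{F,1\}\le\tfrac12\max\{F,1\}. \tag{5}$$

*Part (ii).* Take $B=\mathcal G$ and apply Lemma D.1(ii) to $f=F$. The result $f''$ vanishes on $\mathcal N$. By (5), it is at least $F/2\ge\frac12$ elsewhere. So $q=2f''$ is a barrier with the stated number of frequencies, and $\|q\|_A\le4L$.

*Part (i).* Take $P$ from Lemma E.1 with $R=4L+1$, and let $B=\{P\le R\}$. Then $\mathcal N\subseteq B$ and $\log|B|=O(k\log k)$. Put $f=F-P1_{\mathcal N}$, so that $\|f\|_A\le L+\sqrt k/2\le2L$ by (1). Apply Lemma D.1(ii) and set
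$$q=2(f''+P).$$
There are three regions to check.

(a) On $\mathcal N$, we have $f''=-P$, so $q=0$.

(b) On $B\setminus\mathcal N$, we have $f=F$, so (5) gives $f''\ge\frac12$. Since $P\ge0$, $q\ge1$.

(c) Outside $B$, we have $P>4L+1$ and $|f''|\le\|f''\|_A\le4L$, so $q>2$.

Thus $q$ is a barrier. It has at most $2d+2k+O(s+k\log k)=2d+O(k\log^2k)$ frequencies, and $\|q\|_A\le8L+2dRW_*^2$. ∎

**Proof of Corollary 7.** The constant function is trivial, so let $\mathcal N\subsetneq\mathbb Z_2^d$ be the set of satisfying assignments. Apply Lemma D.1(i) to $F$, with $B=\mathcal G$ and $s=O(k\log^2k+d)$ as above. By (5), $|f'-F|\le\frac16\max\{F,1\}$. Hence $f'<\frac12$ exactly on $\mathcal N$.

On $\mathbb Z_2^d$ the coefficients of $F$ are real, so each sampled atom is a parity or a negated parity. Membership in $\mathcal N$ is therefore decided by whether enough of these $s$ terms equal $-1$. Adding $O(s)$ constant inputs turns this threshold into a majority. ∎

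**Proof of Proposition 4(i).** We prove a stronger statement by induction on $d$:

> For every nonempty $\mathcal N\subseteq\mathcal G$ of size at most $k$ and every $h:\mathcal G\to\mathbb R$, some real $q$ with at most $2kd$ frequencies satisfies $q\ge h$, with equality on $\mathcal N$.

Taking $h=1-1_{\mathcal N}$ gives a barrier. For $d=0$ the group is a point and $q$ is constant.

*Stage 1: one axis.* Let $\zeta=e^{2\pi i/W}$, and fix $m$ points of $\mathbb Z_W$. Any real function on $\mathbb Z_W$ is majorized, with equality at these points, by a function of the form
$$t\mapsto a_0+\operatorname{Re}\sum_{j=1}^ma_j\zeta^{jt},\qquad a_0\in\mathbb R.$$
To see this, take the real part of the Lagrange interpolant in $\zeta^t$. Then add a large multiple of $\prod_v\bigl(1-\cos(2\pi(t-v)/W)\bigr)$, where $v$ runs over the $m$ points.

*Stage 2: the fibers.* Write $\mathcal G=\mathcal G'\times\mathbb Z_W$. Let $n_y$ be the number of points of $\mathcal N$ above $y\in\mathcal G'$, and put $\mathcal N_j=\{y:n_y\ge j\}$. Then $\sum_{j\ge1}|\mathcal N_j|\le k$. We seek
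$$q(y,t)=a_0(y)+\operatorname{Re}\sum_{j=1}^ka_j(y)\zeta^{jt}.$$

Proceed through $m=k,k-1,\dots,1$. At step $m$, the functions $a_j$ with $j>m$ are already defined on all of $\mathcal G'$. For each $y$ with $n_y=m$, apply Stage 1 to $h(y,\cdot)$ minus those known terms. This assigns values $a_0(y),\dots,a_m(y)$ which make $q$ correct on that fiber. The function $a_m$ is now assigned on all of $\mathcal N_m$. Extend it to $\mathcal G'$ using $|\mathcal N_m|$ interpolating characters.

*Stage 3: the constant term.* It remains to choose $a_0$ with the assigned values on $\mathcal N_1$, and large enough elsewhere that $q\ge h$. The induction hypothesis does so with at most $2k(d-1)$ frequencies. The other terms add at most $2\sum_j|\mathcal N_j|\le2k$. ∎

**Proof of Proposition 4(ii).** Take $P$ from Lemma E.1 with $R=1$, and let $B=\{P\le1\}$. Then $k|B|\le k(7k^{3/2})^k\le(7k^2)^k<p$.

For $x\ne u$, a uniformly random character has $\chi(x-u)=1$ with probability $1/p$. By a union bound, some $\chi$ has $\chi(x-u)\ne1$ for all $u\in\mathcal N$ and $x\in B\setminus\mathcal N$. The function
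$$Q(x)=\prod_{u\in\mathcal N}\bigl(1-\operatorname{Re}\chi(x-u)\bigr)$$
is nonnegative, vanishes on $\mathcal N$, and is positive on $B\setminus\mathcal N$. Its frequencies lie among $\chi^{\pm1},\dots,\chi^{\pm k}$.

For large $M$, the score $-P-MQ$ is at least $-\frac12$ on $\mathcal N$ and below $-1$ elsewhere. It has at most $4k+2d$ frequencies. ∎

## G Proof of the lower bounds

**Proof of Theorem 5(i).** Let $s\ge1$ be the largest value of $d_S$ over all $k$-sets.

*The dimension.* A function with at most $s$ frequencies is constant on the cosets of their common kernel. This kernel has index at most $W^s$, and an isolated set is a union of its cosets. Hence $k\ge W^{d-s}$, which gives $d\le s+k$.

*The neighborhood size.* Put $t=s+1$ and suppose $t\le k/16$. There are at most $(en/t)^t$ sets of at most $t$ characters. The real functions with spectrum in one such set form a space of dimension at most $t$. By the Sauer–Shelah lemma, they have at most $(en/t)^t$ distinct positivity sets. Every $k$-set arises in this way, so
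$$(n/k)^k\le\binom nk\le(en/t)^{2t}\le(16en/k)^{k/8}.$$
This gives $(n/k)^7\le16e$, contradicting $n/k\ge2$.

Thus $k<16(s+1)\le32s$, and $k+d\le s+2k\le65s$. ∎

**Proof of Theorem 5(ii).** For a $k$-set $\mathcal N$, put $\Phi(\mathcal N)=\sum_{u\in\mathcal N}\phi(u)\in[-k,k]^s$. Let $w$ isolate $\mathcal N$, and let $\mathcal N'$ be another $k$-set. Pairing the points of $\mathcal N\setminus\mathcal N'$ with those of $\mathcal N'\setminus\mathcal N$ gives
$$\langle w,\Phi(\mathcal N)-\Phi(\mathcal N')\rangle\ge1.$$
The $\binom nk$ vectors $\Phi(\mathcal N)$ are therefore at pairwise $\ell_\infty$ distance at least $1/R$. It follows that $(n/k)^k\le(2kR+1)^s$.

If $\phi$ has entries $\pm1$, each coordinate of $\Phi$ takes at most $k+1$ values. Injectivity of $\Phi$ alone then gives $(n/k)^k\le(k+1)^s$. ∎
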